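# The Interacting Multiple Model Particle Filter Is Minimax Optimal, However Rare the Switches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many particles are needed to filter a regime-switching state-space model over an unbounded horizon. We assume that the state mixes within each regime and that the switching has fading memory. We assume neither ergodicity nor a lower bound on any switching probability. Let $\tau$ be the time the exact filter takes to forget its initial condition. We prove that the interacting multiple model particle filter, with $N$ particles per regime, has mean squared error $O(\tau/N)$ at all times. Around every model in the class, this is the best order that any simulation-based filter can achieve. Conditioning on an event of probability $\varepsilon$, such as a switch, costs at most a factor of order $\log(1/\varepsilon)$, and this factor cannot be improved in general. When the regimes are observable, $\tau$ is bounded uniformly over the switching dynamics. In that same setting, the bootstrap and regime switching particle filters have worst-case error bounded away from zero for every particle count.

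## 1. Introduction

Many systems keep one behaviour for a long time and then change abruptly. A target begins to manoeuvre, a component fails, or a market enters a crisis. Particle filters find such systems difficult. The bootstrap filter [1] gives an unlikely regime almost no particles, so it is unprepared when the switch comes.

The usual remedy is to reserve particles for each regime [2]. The regime switching particle filter (RSPF) [3] can do so through its proposal. The interacting multiple model particle filter (IMMPF) of Blom and Bloem [4] also resamples ancestors conditionally on the regime that they are about to enter.

Brady, Luo, Wang, Elvira and Li [5] applied the IMMPF to switching driven by a recurrent memory and made it differentiable. They established consistency for a fixed model at a fixed time. Fixed-horizon limit theorems for a related rare-event algorithm appear in [6]. These results do not separate the IMMPF from the bootstrap filter, which is also consistent. They leave open whether the IMMPF does what it was designed to do: remain accurate indefinitely, with a particle count that does not grow as switches become rare.

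In this paper we answer that question with matching upper and lower bounds. The required particle count is proportional to the forgetting time $\tau$ of the *exact filter*. This time can stay bounded while the mixing time of the regime process diverges or is infinite.

Our contributions are the following.

- We bound the mean squared error of the unmodified IMMPF by $C\tau/N$, uniformly in time and in the switching dynamic. Given any event of probability $\varepsilon$, the bound is $C\tau\log(e/\varepsilon)/N$ (Theorem 1).
- We prove that the local minimax error of simulation-based filtering has order $\min(1,\tau/N)$ around every model in our class, and that the IMMPF attains it (Theorem 2).
- We show that the bootstrap filter and the RSPF admit no such guarantee at any rate (Theorem 3).
- We bound $\tau$ for observable regimes and for rare switching, and show that the logarithm is necessary (Corollaries 1–3).

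Section 2 states the problem and Section 3 gives the background. Section 4 presents the theorems, Section 5 applies them, and Section 6 concludes. The proofs are in the appendices.

## 2. Problem Statement

The hidden state is $\xi_t=(k_t,x_t)$, where the regime $k_t$ lies in $\{1,\dots,m\}$ and $x_t$ lies in a standard Borel space. Write $z_t=\xi_{0:t}$ for its history. The model is
$$
k_t\sim K_t(\cdot\mid z_{t-1}),\qquad x_t\sim M_t(\cdot\mid x_{t-1},k_t),\qquad y_t\sim G_t(\cdot\mid x_t,k_t).
$$
Here $G_t$ is a positive density with respect to a $\sigma$-finite measure $dy$.

Let $k(z)$ be the final regime of a history $z$. For histories of equal length and $j\ge0$, write $z\sim_j z'$ if $k(z)=k(z')$ and their last $j$ states agree.

**Assumption 1.** There are $L\ge0$ and $\rho\in(0,1)$ such that, for all arguments:

1. $M_t(\cdot\mid x,k)\le e^LM_t(\cdot\mid x',k)$ and $G_t(y\mid x,k)\le e^LG_t(y\mid x',k)$;
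2. $K_t(k\mid z)\le\exp(L\rho^j)K_t(k\mid z')$ whenever $z\sim_jz'$.

This assumption is in force throughout. Positive constants $c,C$ depend only on $(m,L,\rho)$ and may change from line to line. Constants $C_p$ may also depend on $p$.

Let $\nu$ be a law of $z_s$, and let $\nu(k)$ be the probability it gives to $k_s=k$. We write $\mathbb P_\nu$ for the model started from $\nu$, and $\mathbb P_z$ when $\nu=\delta_z$. The exact filter $\pi_t=\Phi_{s,t}\nu$ is the law of $z_t$ given $y_{s+1:t}$ under $\mathbb P_\nu$. The task is to approximate $\pi_t(\psi)$ for functions $\psi(\xi_t)$ with $|\psi|\le1$.

We define the **forgetting time** by
$$
\tau=1+\sum_{n\ge1}\beta(n),\qquad
\beta(n)=\sup_{s,\ t\ge s+n}\ \sup_{\mu,\nu}\ \mathbb E_\mu\sum_k\Big|\Phi_{s,t}\mu(k)-\Phi_{s,t}\big(\tfrac{\mu+\nu}2\big)(k)\Big| .
$$
It measures how long the regime probabilities remain affected when half of the prior mass is misplaced. It may be infinite.

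**Problem analysis**

Assumption 1 never compares two different regimes. Its first part is the classical strong mixing condition, imposed within each regime. Its second part holds for every sequence of Markov switching matrices, including reducible, periodic and time-varying ones.

It also holds for recurrent regime caches of the kind introduced in [5], provided that they contract. Suppose that $r_t=R(k_t,r_{t-1})$ stays in a bounded set, that each $R(k,\cdot)$ is $\rho$-Lipschitz, and that
$$
K_t(k\mid z_{t-1})\propto B_t(k_{t-1},k)\exp g_k(r_{t-1})
$$
with Lipschitz functions $g_k$. Then $L$ does not depend on the stochastic matrices $B_t$, whose entries may be arbitrarily small or zero.

## 3. Background

### 3.1. The interacting multiple model particle filter

Let $Q_t$ be the kernel that extends a history by one step using $K_t$ and $M_t$.

> **Algorithm 1 (IMMPF [4, 5]).** Set $\eta_s=\nu$. For $t=s+1,s+2,\dots$:
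>
> 1. Put $\lambda_t=\eta_{t-1}Q_t$.
> 2. For each $k$ with $\lambda_t(k)>0$, independently draw $z^{k,1},\dots,z^{k,N}$ from $\lambda_t(\cdot\mid k_t=k)$.
> 3. Put $\eta_t^-=\sum_k\frac{\lambda_t(k)}N\sum_i\delta_{z^{k,i}}$.
> 4. Put $\eta_t(dz)\propto G_t(y_t\mid\xi_t)\,\eta_t^-(dz)$.

Step 2 selects an ancestor with probability proportional to its weight times $K_t(k\mid\text{ancestor})$, and then samples $M_t$. A dummy initial state gives the usual initialisation. When there is a cache, only $(x_t,k_t,r_t)$ needs to be stored.

### 3.2. Time-uniform convergence and filter stability

Time-uniform particle bounds go back to Del Moral and Guionnet [7], whose telescoping decomposition we use. Their analysis and its extensions [8–11] rest on global or local minorisation of the hidden transition kernel. Minorisation constants across regimes degenerate as the switching probabilities vanish. Van Handel [12] proves time-average consistency for ergodic signals under a tightness condition, without a rate.

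The exact filter can be stable without mixing, because the observations can correct a wrong prior [13, 14]. Golowich, Moitra and Rohatgi [15] prove exponential stability for finite observable models with arbitrary transitions. As [12] explains, such results do not directly give particle bounds, because stability is not uniform over initial laws and observation paths.

We borrow several tools. Exterior products were used for filter stability in [16], and our coefficient $f$ in Appendix A adapts the submultiplicative functional of [17]. Lemma B.2 is related to the Rényi potential of [15]. Lemma B.1 is a per-regime version of the linear growth of relative variance [18]. The lower bound uses random sign perturbations in the manner of Assouad [19].

## 4. The Optimal Particle Count

### 4.1. The error of the IMMPF

**Theorem 1.** *Suppose $\tau<\infty$. Let $p\ge2$, $N\ge1$, $s<t$ and $|\psi|\le1$, and let $\nu$ be any initial law. For every event $A$ determined by the hidden process and the observations, with $\mathbb P_\nu(A)>0$,*
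$$
\mathbb E_\nu\big[\,|\eta_t(\psi)-\pi_t(\psi)|^p\ \big|\ A\big]^{1/p}\le C_p\sqrt{\frac{\tau\,\log\big(e/\mathbb P_\nu(A)\big)}{N}} .
$$
*In particular, the mean squared error is at most $C\tau/N$ at all times.*

*Proof.* See Appendix B. ∎

The conditional form matters because an unconditional bound could hide poor behaviour just after a rare switch. Theorem 1 applies with $A$ equal to the event that the switch occurred.

Each step of the IMMPF makes a *relative* error of order $N^{-1/2}$ in each regime probability, however small that probability is. These errors accumulate like a random walk for about $\tau$ steps. The difficulty is that forgetting slows down when the true regime has little weight. We control this by proving that $\mathbb E_\nu[\eta_t(k_t)^{-1/2}]$ remains bounded along a grid of times.

### 4.2. A matching lower bound

A lower bound needs something to be unknown, since an algorithm with full knowledge and unlimited computation can evaluate $\pi_t$. We therefore embed a given model in a small family.

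Append a sign $\omega_t\in\{\pm1\}$ to $x_t$. Given the original process, these signs are independent with means $\theta_{t,k_t}$. Append to $y_t$ a reading $o_t$, obtained by flipping $\omega_t$ with probability $1/4$. At $\theta=0$ the added variables are independent of the original model. We allow
$$
\Theta_N=\{\theta:\ |\theta_{t,k}|\le N^{-1/2}\text{ for all }t,k\}.
$$
Every extended model satisfies Assumption 1 with $L+\log3$ in place of $L$.

A **simulation-based filter** is any randomised estimator with the following information. It knows the original model, the initial law, $\psi$ and the observations. Its only other access to $\theta$ is through at most $N$ draws from the extended dynamic model for each regime and time. Its memory and computation are unrestricted. The IMMPF is one example.

Define the risk of such a filter $F$ by
$$
\mathcal R_N(F)=\sup_{\theta\in\Theta_N}\ \sup_{s<t,\ \nu,\ |\psi|\le1}\mathbb E^\theta_\nu\big|F_t(\psi)-\pi^\theta_t(\psi)\big|^2,
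$$
where $\psi$ is a function of the current extended state.

**Theorem 2.** *For every model satisfying Assumption 1, with forgetting time $\tau\in[1,\infty]$, and every $N\ge1$,*
$$
c\min\Big(1,\frac\tau N\Big)\ \le\ \inf_F\mathcal R_N(F)\ \le\ \mathcal R_N(\mathrm{IMMPF})\ \le\ C\min\Big(1,\frac\tau N\Big).
$$

*Proof.* See Appendix C. ∎

Consider any class of models with common $(m,L,\rho)$. By Theorem 2, some simulation-based filter has risk tending to zero uniformly over the class if and only if $\sup\tau<\infty$. In that case the IMMPF does so at the optimal rate.

### 4.3. The bootstrap filter and the RSPF

Both of these algorithms draw $mN$ ancestors independently from the current weights at every step. The bootstrap filter propagates them through the model and weights them by $G_t$. The RSPF with deterministic proposal assigns $N$ ancestors to each regime $k$, irrespective of their own regimes. It weights them by $K_t(k\mid\text{ancestor})G_t$.

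**Theorem 3.** *There is a family of time-homogeneous Markov switching models with $m=3$, $L=0$ and $\sup\tau<\infty$ that has the following property. For each $N\ge2$ and for either algorithm, the mean squared error in estimating $\pi_t(3)$ has supremum at least $1-e^{-1}$ over the family and over $t$.*

*Proof.* See Appendix D. ∎

Equal allocation alone is therefore insufficient. The conditional choice of ancestors is what makes the IMMPF uniformly consistent.

## 5. Examples

The three corollaries below are proved in Appendix E. We write $\mathrm{TV}$ for total variation distance, with values in $[0,1]$.

### 5.1. Observable regimes with arbitrary switching

For a law $\lambda$ of $\xi_t$, let $\lambda^{\rm reg}$ be its regime marginal and $\lambda G_t$ the resulting law of $y_t$.

**Corollary 1.** *There is $\kappa_0=\kappa_0(m,L,\rho)>0$ with the following property. Suppose that, for some $\gamma\in(0,1]$ and all $t,\lambda,\tilde\lambda$,*
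$$
\mathrm{TV}(\lambda^{\rm reg},\tilde\lambda^{\rm reg})\le\kappa_0+\gamma^{-1}\,\mathrm{TV}(\lambda G_t,\tilde\lambda G_t).\tag{1}
$$
*Then $\tau\le C\gamma^{-2}$ for every switching dynamic satisfying Assumption 1. The IMMPF therefore has mean squared error at most $C/(\gamma^2N)$.*

Condition (1) relaxes the observability condition used in [15], and $x_t$ need not be observable. For example, suppose that the state space is compact metric, $G$ is time-homogeneous and $L^1$-continuous, and $\lambda G$ determines $\lambda^{\rm reg}$. Then (1) holds for some $\gamma>0$ by compactness.

### 5.2. Rare switching

Suppose that $M$ and $G$ are time-homogeneous. Each regime, run on its own, then has a unique stationary law for its observation process.

**Corollary 2.** *Suppose that $K_t(k(z)\mid z)\ge1-\varepsilon$ for all $t,z$.*

1. *If the stationary observation laws are pairwise distinct, there are $\varepsilon_0>0$ and $\tau_0<\infty$ such that $\tau\le\tau_0$ whenever $\varepsilon\le\varepsilon_0$. They depend only on $(M,G,m,L,\rho)$.*
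2. *If two of these laws coincide, then $\tau\ge1/(8\varepsilon)$.*

In the first case, a fixed number of particles serves for arbitrarily rare switches. In the second, every simulation-based filter needs at least order $1/\varepsilon$ draws per step to have small risk.

### 5.3. The cost of conditioning

**Corollary 3.** *Take two equiprobable regimes, no switching and no variable $x_t$. Let $y_t\in\{\pm1\}$ have mean $\gamma$ in one regime and $-\gamma$ in the other, where $0<\gamma\le1/2$. For $t\ge\gamma^{-2}$, let $A=\{|y_1+\dots+y_t|\le1/\gamma\}$. Then $\tau\asymp\gamma^{-2}$ and $\log(e/\mathbb P(A))\asymp\gamma^2t$. For $\psi=1\{k_t=1\}$, every simulation-based filter satisfies*
$$
\sup_{\theta\in\Theta_N}\mathbb E^\theta\big[|F_t(\psi)-\pi_t^\theta(\psi)|^2\ \big|\ A\big]\ge c\min\Big(1,\frac{\tau\log(e/\mathbb P(A))}N\Big).
$$

The joint dependence on $\tau$, $\mathbb P(A)$ and $N$ in Theorem 1 is therefore sharp.

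## 6. Conclusions

Under Assumption 1, filtering by simulation to a small root mean squared error $\delta$ takes order $\tau/\delta^2$ particles per regime. The IMMPF attains this order at all times, and the switching probabilities affect it only through $\tau$.

The main limitation is Assumption 1. It excludes the unbounded Gaussian benchmark of [5], and switching with non-fading memory such as a Pólya urn. We have also assumed a correctly specified model and multinomial sampling, and we have not studied gradient estimates. The lower bound does not apply to methods that integrate the dynamics analytically.

## Appendix A. Forgetting in the exact filter

For fixed observations, define
$$
\Gamma_{s,t}h(z)=\mathbb E_z\Big[h(z_t)\prod_{u=s+1}^tG_u(y_u\mid\xi_u)\Big],
$$
where the expectation is over the hidden process only. Then $p_\nu=\nu\Gamma_{s,t}(1)$ is the density of $y_{s+1:t}$ under $\mathbb P_\nu$, and $\nu\Gamma_{s,t}=p_\nu\Phi_{s,t}\nu$. Put $\Lambda=5L/(1-\rho)$ and $\mathcal Y_t=\sigma(y_{s+1:t})$.

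Given $s,\mu,\nu$, let $J$ be a fair sign. Draw $z_s$ from $\mu$ if $J=1$ and from $\nu$ otherwise. Put $\bar J_t=\mathbb E[J\mid\mathcal Y_t]$.

For a random variable $V$, let $\mathrm{TV}_V$ be the distance between its conditional laws given $y_{s+1:t}$ under $\mathbb P_\mu$ and $\mathbb P_\nu$. Bayes' rule gives
$$
d_t(V):=\mathbb E\big|\mathbb E[J\mid V,\mathcal Y_t]-\bar J_t\big|=\int\frac{2p_\mu p_\nu}{p_\mu+p_\nu}\,\mathrm{TV}_V\,dy_{s+1:t}.\tag{A.1}
$$
The filter started from $(\mu+\nu)/2$ is the mixture of $\Phi_{s,t}\mu$ and $\Phi_{s,t}\nu$ with weights proportional to $p_\mu$ and $p_\nu$. Hence
$$
\beta(n)=\sup_{s,\,t\ge s+n,\,\mu,\nu}d_t(k_t),\qquad d_t(k_t)=\sum_k\mathbb E\big|\mathrm{Cov}(J,1\{k_t=k\}\mid\mathcal Y_t)\big|.\tag{A.2}
$$

**Lemma A.1.** *(a) If $z\sim_jz'$ at time $u$, the law of $(\xi_w,y_w)_{w>u}$ under $\mathbb P_z$ is at most $\exp(\Lambda\rho^j)$ times its law under $\mathbb P_{z'}$.*

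*(b) Let $u>s$ and $t\ge s$, and take all moments conditionally on $\mathcal Y_t$. Let $X$ be a bounded function of $z_u$. Let $H$ be a function of $(y_u,\xi_{u+1:\infty})$ with $|H|\le1$. Then, for $1\le\ell\le u$,*
$$
\mathrm{Cov}(X,H)\le\mathrm{Cov}(\mathbb E[X\mid k_u],H)+(1-e^{-\Lambda})\,\mathrm{sd}(X)\,\mathrm{sd}(H),\tag{A.3}
$$
$$
\big|\mathbb E[H\mid J,z_u]-\mathbb E[H\mid\xi_{u-\ell+1:u}]\big|\le C\rho^\ell.\tag{A.4}
$$

*Proof.* After a common continuation of length $i$, the two histories are related by $\sim_{j+i}$. Their next transitions then have ratio at most $\exp(2L\rho^{j+i})$. Multiplying gives (a), with the constant $2L/(1-\rho)$.

Conditioning on later observations reweights both future laws by the same function, so it at most squares this ratio. Including $y_u$ costs at most $e^L$ when $j=0$, and nothing otherwise. Thus the law of $(y_u,\xi_{u+1:\infty})$ given $(J,z_u,\mathcal Y_t)$, which does not depend on $J$, obeys the comparison in (a). Taking $j=\ell$ gives (A.4).

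Now take $j=0$ and condition on $k_u$. The joint law of $z_u$ and $(y_u,\xi_{u+1:\infty})$ dominates $e^{-\Lambda}$ times the product of its marginals. The remainder is $1-e^{-\Lambda}$ times a coupling of the same marginals. So
$$
\mathrm{Cov}(X,H\mid k_u)\le(1-e^{-\Lambda})\,\mathrm{sd}(X\mid k_u)\,\mathrm{sd}(H\mid k_u).
$$
The law of total covariance and Cauchy–Schwarz give (A.3). ∎

The coefficient $\beta$ concerns only the regime. We need two coefficients that concern the whole state. Put
$$
a_u=\mathbb E[J\mid\xi_{u+1:\infty},\mathcal Y_u],\qquad b_u=\mathbb Ea_u^2-\mathbb E\bar J_u^2,\qquad b(n)=\sup_{s,\mu,\nu}b_{s+n},
$$
$$
f(n)=\sup_{s,\,t\ge s+n,\,\mu,\nu}\int\big(p_\mu p_\nu\,\mathrm{TV}_{\xi_{s+n:t}}\big)^{1/2}dy_{s+1:t}\qquad(n\ge1).
$$
Set $f(n)=1$ for $n\le0$. Then $f$ is non-increasing and at most $1$.

**Lemma A.2.** *For $n\ge1$, we have $\beta(n)\le f(n)$, $f(n+1)\le b(n)^{1/4}$ and*
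$$
b_{s+2n}\le\frac Cn\sum_{u=s+n+1}^{s+2n}\min\{d_u(k_u),d_{u-1}(k_u)\}+\frac C{\sqrt n}.\tag{A.5}
$$
*In particular, $b(2n)\le C(\beta(n)+n^{-1/2})$.*

*Proof.* By (A.1) and Cauchy–Schwarz,
$$
d_t(V)\le\int(p_\mu p_\nu\mathrm{TV}_V)^{1/2}dy\le d_t(V)^{1/2}.
$$
The left inequality gives $\beta\le f$.

Given $\xi_{u+1:\infty}$, the observations after time $u$ are independent of $(J,\mathcal Y_u)$. So $a_u=\mathbb E[J\mid\xi_{u+1:\infty},\mathcal Y_\infty]$, and $\mathbb Ea_u^2$ is non-increasing. Since $\mathbb E\bar J_u^2$ is non-decreasing, $b_u\in[0,1]$ is non-increasing. For $t>u$,
$$
d_t(\xi_{u+1:t})^2\le\mathbb Ea_u^2-\mathbb E\bar J_t^2\le b_u .
$$
This gives $f(n+1)\le b(n)^{1/4}$.

Next let $\ell\ge1$, $u\ge s+\ell$ and $t\in\{u-1,u\}$. Put $X=\mathbb E[J\mid\xi_{u-\ell+1:u},\mathcal Y_t]$. By (A.4),
$$
\mathrm{Var}(a_u\mid\mathcal Y_t)=\mathrm{Cov}(J,a_u\mid\mathcal Y_t)\le\mathrm{Cov}(X,a_u\mid\mathcal Y_t)+C\rho^\ell .
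$$
The left side has mean at least $b_u$. The conditional variances of $X$ and of $a_u$ have means at most $b_{u-\ell}$. Applying (A.3) and taking expectations, we obtain
$$
b_u\le d_t(k_u)+(1-e^{-\Lambda})b_{u-\ell}+C\rho^\ell .
$$
Take $\ell=\lceil\sqrt n\,\rceil$ and sum over $s+n<u\le s+2n$. Since $\sum b_{u-\ell}\le\ell+\sum b_u$ and $\sum b_u\ge nb_{s+2n}$, this proves (A.5). ∎

**Lemma A.3.** *There is $\beta_0=\beta_0(m,L,\rho)>0$ such that $\beta(n)\le\beta_0$ implies $\tau\le Cn$. Moreover, if $\tau<\infty$, then $f(i)\le\exp(1-i/(C\tau))$ for all $i$.*

*Proof.* We first show that, for $n_0,i\ge1$,
$$
f(2n_0+i)\le2f(n_0)f(i)+C\rho^{n_0/2}\sum_{j\ge1}\rho^{j/2}f(i-j).\tag{A.6}
$$
Fix $s,\mu,\nu$. Put $v=s+n_0$, $u=s+2n_0$ and $r=u+i$, and let $t\ge r$. For a signed measure $\sigma$ on histories at time $w\in[u,t]$, define the seminorm
$$
\Psi_w(\sigma)=p_\mu(y_{s+1:t})\,\big\|\sigma\Gamma_{w,t}-\sigma\Gamma_{w,t}(1)\,\Phi_{s,t}\mu\big\|_{r:t}.
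$$
Here $\|\cdot\|_{r:t}$ is half the total variation mass of the marginal on $\xi_{r:t}$.

Suppose that $\sigma$ depends only on $y_{s+1:w}$. Apply the definition of $f$ from time $w$ to its normalised positive and negative parts, each paired with $\Phi_{s,w}\mu$. This gives
$$
\int\Psi_w(\sigma)^{1/2}dy_{w+1:t}\le\big(2\,|\sigma|(1)\,p_\mu(y_{s+1:w})\big)^{1/2}f(r-w).\tag{A.7}
$$

Since $\Psi_u(\Phi_{s,u}\mu)=0$, the integrand in the definition of $f(2n_0+i)$ is $\Psi_u(\sigma)^{1/2}$ with
$$
\sigma=p_\nu(y_{s+1:u})\,(\Phi_{s,u}\nu-\Phi_{s,u}\mu).
$$
Let $\sigma_w$ be the image of $\sigma\Gamma_{u,w}$ under the map that replaces all states before time $v$ by a fixed state. This map preserves the marginal on $\xi_{r:t}$, so $\Psi_u(\sigma)=\Psi_t(\sigma_t)$. By the triangle inequality,
$$
\Psi_u(\sigma)\le\Psi_u(\sigma_u)+\sum_{w=u+1}^t\Psi_w(\sigma_w-\sigma_{w-1}\Gamma_{w-1,w}).
$$

Take square roots term by term and integrate. We have $|\sigma_u|(1)=2p_\nu\mathrm{TV}_{\xi_{v:u}}$, computed from $y_{s+1:u}$. By (A.7), the first term contributes at most $2f(n_0)f(i)$.

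At time $w-1$, the replacement preserves the last $w-v$ states. By Assumption 1, the measure in the $w$th summand therefore has total variation mass at most $C\rho^{w-v}|\sigma|\Gamma_{u,w}(1)$. The integral of this bound over $y_{s+1:w}$ is at most $C\rho^{w-v}$. By (A.7) and Cauchy–Schwarz, that summand contributes at most $C\rho^{(w-v)/2}f(r-w)$. This proves (A.6).

Now suppose that $\beta(n)\le\beta_0$. If $\beta_0$ is small enough, Lemma A.2 and the monotonicity of $\beta$ give an $n_0\le Cn$ for which
$$
2f(n_0)+C\rho^{n_0/2}\sum_{j\ge1}\rho^{j/2}e^{j/(2n_0)}\le e^{-1}.
$$
The bound $f(i)\le\exp(1-i/(2n_0))$ is trivial for $i\le2n_0$, and (A.6) extends it to all $i$ by induction. Since $\beta\le f$, we get $\tau\le Cn$.

Finally, monotonicity gives $\beta(n)\le\tau/n$. The last assertion follows by taking $n=\lceil\tau/\beta_0\rceil$. ∎

## Appendix B. Proof of Theorem 1

**Lemma B.1.** *Fix the observations and condition on $\eta_u$. Let $0<v-u\le N$ and $\zeta=\Phi_{u,v}\eta_u$. Suppose that $h\ge0$ is bounded, $\zeta(h)>0$, and $h(z)\le3e^\Lambda h(z')$ whenever $k(z)=k(z')$. Then $R=\eta_v(h)/\zeta(h)$ satisfies*
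$$
\mathbb ER^q\le C_q\quad(q\in\mathbb R),\qquad\|R-1\|_p\le C_p\sqrt{(v-u)/N}.
$$
*For any bounded $g$, put $g^*(z)=\sup\{|g(z')|:k(z')=k(z)\}$. Then*
$$
\|\eta_v(g)-\zeta(g)\|_p\le C_p\sqrt{(v-u)/N}\ \zeta(g^*).\tag{B.1}
$$

*Proof.* For $u<w\le v$, put $\tilde h_w=G_w(y_w\mid\cdot)\,\Gamma_{w,v}h$ and $1+e_w=\eta_w^-(\tilde h_w)/\lambda_w(\tilde h_w)$. By Lemma A.1(a), $\tilde h_w$ varies within a regime by a factor of at most $B=3e^{2\Lambda+L}$.

Given the past of the algorithm, $1+e_w$ is therefore a convex combination of sample means, one for each regime that contributes to $\lambda_w(\tilde h_w)$. Each sample mean averages $N$ independent variables with mean one and values in $[1/B,B]$.

Hence, conditionally, $\mathbb Ee_w=0$ and $\|e_w\|_p\le C_pN^{-1/2}$. Taylor's formula on $[1/B,B]$ gives $\mathbb E(1+e_w)^q\le1+C_q/N$.

It follows that $Z_h=\prod_w(1+e_w)$ and its partial products have $q$th moments at most $e^{C_q}$. Burkholder's inequality then gives $\|Z_h-1\|_p\le C_p\sqrt{(v-u)/N}$. The product telescopes to
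$$
Z_h=\frac{\eta_v(h)}{\eta_u(\Gamma_{u,v}h)}\prod_{w=u+1}^v\eta_w^-\big(G_w(y_w\mid\cdot)\big).
$$
So $R=Z_h/Z_1$, and Hölder's inequality proves the bounds on $R$.

For (B.1), apply these bounds to $h=g+2g^*$ and to $h=g^*$. If $\zeta(g^*)=0$, then $\eta_v(g^*)=0$ as well, because $\eta_v$ and $\zeta$ charge the same regimes. ∎

**Lemma B.2.** *Let $\lambda$ be a law of $z_u$, let $\lambda(k(z))>0$, and let $v>u$. For $|\psi(\xi_v)|\le1$,*
$$
\mathbb E_z\big|\Phi_{u,v}\delta_z(\psi)-\Phi_{u,v}\lambda(\psi)\big|\le Cf(v-u)\,\lambda(k(z))^{-1/2},\tag{B.2}
$$
$$
\mathbb E_z\big[\Phi_{u,v}\lambda(k_v)^{-1/2}\big]\le C+Cf(v-u)\,\lambda(k(z))^{-1/2}.\tag{B.3}
$$

*Proof.* Put $D=e^\Lambda/\lambda(k(z))$. By Lemma A.1(a),
$$
\mathbb P_z\le D\,\mathbb P_\lambda\quad\text{on events determined by }(\xi_w,y_w)_{w>u}.\tag{B.4}
$$
In particular $p_z\le(Dp_zp_\lambda)^{1/2}$. With the definition of $f$, this gives (B.2).

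Let $P_k=\Phi_{u,v}\delta_z(k)$ and $P'_k=\Phi_{u,v}\lambda(k)$. By (B.4), $P_k\le(Dp_\lambda/p_z)P'_k$. Summing over the regimes with $P'_k>0$, we have
$$
\frac1m\Big(\sum_k\frac{P_k}{\sqrt{P'_k}}\Big)^2\le\sum_k\frac{P_k^2}{P'_k}=1+\sum_k\frac{P_k}{P'_k}(P_k-P'_k)\le1+\frac{Dp_\lambda}{p_z}\mathrm{TV}(P,P').
$$
Take square roots, multiply by $p_z$ and integrate over the observations. This gives (B.3). ∎

We now prove the theorem. Let $n=\lceil C_1\tau\rceil\ge2$, where $C_1$ is a large constant chosen in Step 1. We may assume $N\ge n$, since the error never exceeds $2$. Put $t_i=s+in$ and $\zeta_i=\Phi_{t_{i-1},t_i}\eta_{t_{i-1}}$.

**Step 1: the true regime keeps enough weight.** Let
$$
V_i=\eta_{t_i}(k_{t_i})^{-1/2},\qquad V_i'=\zeta_i(k_{t_i})^{-1/2},
$$
where $k_{t_i}$ is the true regime. Given the model and the algorithm up to time $t_i$, the future of the model has law $\mathbb P_{z_{t_i}}$. So (B.3) gives $\mathbb EV'_{i+1}\le C+Cf(n)\mathbb EV_i$.

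Next, condition on the whole hidden process and the observations. Lemma B.1, with $q=-1/2$ and $h$ the indicator of the true regime, gives $\mathbb EV_{i+1}\le C\,\mathbb EV'_{i+1}$.

By Lemma A.3 we can choose $C_1$ so that $\mathbb EV_{i+1}\le C+\frac12\mathbb EV_i$. Since $\mathbb EV_0=\sum_k\nu(k)^{1/2}\le\sqrt m$, we conclude that
$$
\sup_{i\ge1}\mathbb EV_i'\le C.\tag{B.5}
$$

**Step 2: old errors are forgotten.** Let $i\ge1$ and $u=t_i\le t-2$, and write $\zeta=\zeta_i$. Define
$$
\bar\psi=\Phi_{u,t}\zeta(\psi),\qquad\Delta_i=\Phi_{u,t}\eta_u(\psi)-\bar\psi,\qquad h_w=\Gamma_{w,t}1,\qquad g_w=\Gamma_{w,t}(\psi-\bar\psi).
$$
Then $\Delta_i=\eta_u(g_u)/\eta_u(h_u)$ and $\zeta(g_u)=0$. Given the observations and $\eta_{t_{i-1}}$, Lemma B.1 and Hölder's inequality yield
$$
\|\Delta_i\|_p\le C_p\sqrt{n/N}\ \zeta(g_u^*)/\zeta(h_u).\tag{B.6}
$$

Put $v=u+\lfloor(t-u)/2\rfloor$. Take histories $z,z'$ at time $u$ with the same final regime, and extend both by the same states up to time $v$. By Lemma A.1(a), the two values of $g_v$ differ by at most $C\rho^{v-u}h_v$, with $h_v$ evaluated at either extension. Using that lemma again for the law of the extension,
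$$
|g_u(z)|\le e^\Lambda\,\Gamma_{u,v}\big(|g_v|+C\rho^{v-u}h_v\big)(z').
$$
Take the supremum over $z$ and integrate $z'$ against $\zeta$. This gives
$$
\frac{\zeta(g_u^*)}{\zeta(h_u)}\le C(S+\rho^{v-u}),\qquad S=\mathbb E_\zeta\big[\,|\Phi_{v,t}\delta_{z_v}(\psi)-\bar\psi|\ \big|\ y_{u+1:t}\big]\le2.\tag{B.7}
$$

Under $\mathbb P_\zeta$, given $y_{u+1:v}$, the history $z_v$ has law $\lambda=\Phi_{u,v}\zeta$, and $\bar\psi=\Phi_{v,t}\lambda(\psi)$. Integrating (B.2) against $\lambda$ gives $\mathbb E_\zeta S\le Cf(t-v)$. We transfer this bound to the true history $z_u$ by (B.4):
$$
\mathbb E_{z_u}S\le\min\big\{2,\ e^\Lambda(V_i')^2\,\mathbb E_\zeta S\big\}\le CV_i'\,f(t-v)^{1/2}.
$$
Combining this with (B.5)–(B.7) and Lemma A.3, we obtain
$$
\mathbb E_\nu|\Delta_i|^p\le C_p(\tau/N)^{p/2}\exp\big(-c(t-t_i)/\tau\big).\tag{B.8}
$$

**Step 3: conditioning on $A$.** Let $r=C_2\tau\log(e/\mathbb P_\nu(A))\ge n$. Let $I$ be the largest index with $t_I\le t-r$, and let $I=0$ if there is none. Then
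$$
\eta_t(\psi)-\pi_t(\psi)=\big[\eta_t(\psi)-\Phi_{t_I,t}\eta_{t_I}(\psi)\big]+\sum_{i=1}^I\Delta_i .
$$
For every fixed realisation of the model, the bracket has $L^p$ norm at most $C_p\sqrt{r/N}$. This follows from (B.1), because $t-t_I\le2r$, and it is trivial if $t-t_I>N$. The same bound therefore holds given $A$.

The times $t_i$ are at least $\tau$ apart. By (B.8), the sum has unconditional $L^p$ norm at most $C_p\sqrt{\tau/N}\,e^{-cr/(p\tau)}$. Conditioning on $A$ multiplies this by at most $\mathbb P_\nu(A)^{-1/p}$. Choosing $C_2\ge1/c$ completes the proof. ∎

## Appendix C. Proof of Theorem 2

Let $W$ be the density, relative to the uniform law, of $n$ independent signs with means in $[-\delta,\delta]$. If $n\delta^2\le2$, then
$$
\mathbb E_{\rm unif}|W-1|\le\big((1+\delta^2)^n-1\big)^{1/2}\le C\delta\sqrt n.\tag{C.1}
$$
Given the original process, the readings $o_u$ are independent signs with means $\theta_{u,k_u}/2$.

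### C.1. The upper bound

Let a superscript $\theta$ denote the coefficients of the extended model. The quantity $b_u$ is a difference of two minimum mean squared errors for estimating $J$. Each is an infimum of expectations of functions with values in $[0,4]$, so each is Lipschitz in total variation.

In the extended model, the signs $\omega_{u+1:\infty}$ can be omitted from the conditioning, since they are independent of the other variables given $\xi_{u+1:\infty}$. At $\theta=0$, the readings are independent noise. Applying (C.1) to $o_{s+1:s+n}$ therefore gives $b^\theta(n)\le b(n)+C\sqrt{n/N}$ for $n\le N$ and $\theta\in\Theta_N$.

By Lemma A.2, for $2n\le N$,
$$
\beta^\theta(2n+1)\le C\big(\tau/n+n^{-1/2}+\sqrt{n/N}\big)^{1/4}.
$$
Choose $n=\lceil C'\tau\rceil$ with $C'$ large. If $N/\tau$ exceeds a large enough constant, Lemma A.3 gives $\tau^\theta\le C\tau$. Theorem 1 then gives $\mathcal R_N(\mathrm{IMMPF})\le C\tau/N$. In all other cases the upper bound is trivial.

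### C.2. A lower bound for fixed observations

**Lemma C.1.** *Fix $s<t$, an initial law, $\psi=1\{k_t=k\}$, $n\le\min(N,t-s)$ and $\alpha\in(0,1]$. Put $\delta=\alpha/\sqrt N$. For $t-n<u\le t$ and $j\le m$, let the $\theta_{u,j}$ be independent and uniform on $\{\pm\delta\}$, and let the other coordinates be zero. Put $c_{u,j}=\mathrm{Cov}(1\{k_u=j\},\psi\mid\mathcal Y_t)$, computed in the original model. Then every simulation-based filter satisfies*
$$
\mathbb E\big[|F_t(\psi)-\pi_t^\theta(\psi)|^2\ \big|\ \mathcal Y_t\big]\ge\frac{\alpha^2}{4N}\Big(\sum_{u=t-n+1}^t\sum_jc_{u,j}^2-C\alpha n\Big).
$$

*Proof.* Condition throughout on the original observations, which are independent of $\theta$. Write $T=\pi_t^\theta(\psi)$, a function of $\theta$ and the readings.

Let $\mathcal D$ consist of the readings, $N$ simulated signs for each time and regime, the algorithm's other randomness, and the original hidden path. This includes everything that the filter sees. Its error is therefore at least $\mathbb E\,\mathrm{Var}(T\mid\mathcal D)$.

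Given $\mathcal D$, the $\theta_{u,j}$ are independent, and each has been observed through at most $N+1$ signs. By (C.1), $\kappa_{u,j}=\mathbb E[\theta_{u,j}/\delta\mid\mathcal D]$ satisfies $\mathbb E|\kappa_{u,j}|\le C\alpha$.

Let $\partial_{u,j}T$ be the change in $T$ when $\theta_{u,j}$ goes from $-\delta$ to $\delta$. Put $X_{u,j}=o_u\mathbb E[\partial_{u,j}T\mid\mathcal D]/\delta$. Centred functions of different independent coordinates are orthogonal, so
$$
\mathrm{Var}(T\mid\mathcal D)\ge\sum_{u,j}\mathrm{Var}\big(\mathbb E[T\mid\theta_{u,j},\mathcal D]\ \big|\ \mathcal D\big)=\frac{\delta^2}4\sum_{u,j}(1-\kappa_{u,j}^2)X_{u,j}^2.\tag{C.2}
$$

The readings reweight the original posterior by $W=\prod_u(1+o_u\theta_{u,k_u}/2)$. Consider this reweighted posterior with $\theta_{u,j}$ replaced by zero. Under it, let $\tilde P$ be the probability of $k_u=j$, and let $\tilde c$ be the covariance of that event's indicator with $\psi$. Direct calculation gives
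$$
\frac{o_u\,\partial_{u,j}T}{\delta}=\frac{\tilde c}{1-\delta^2\tilde P^2/4}.
$$

Let $\bar W$ be the mean of $W$ under the original posterior. Given $\theta$, the readings have density $\bar W$ relative to the uniform law. The expected distance between the reweighted and original posteriors is therefore $\frac12\mathbb E|W-\bar W|$, where the readings are taken uniform and independent of the path. By (C.1), this is at most $C\alpha$. Replacing one coordinate of $\theta$ by zero adds at most $C\delta\le C\alpha$.

Hence $|X_{u,j}|\le1$ and $\mathbb E|X_{u,j}-c_{u,j}|\le C\alpha$. Each term $(1-\kappa_{u,j}^2)X_{u,j}^2$ in (C.2) thus has mean at least $c_{u,j}^2-C\alpha$. ∎

### C.3. Slow forgetting forces many large covariances

Suppose that $\beta(n)>\beta_0$. By (A.2), there are $s$, $t\ge s+n$, laws $\mu,\nu$ and $\psi=1\{k_t=k\}$ such that
$$
\mathbb E|\mathrm{Cov}(J,\psi\mid\mathcal Y_t)|\ge\beta_0/m .
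$$
Use the initial law $(\mu+\nu)/2$. For $s\le u\le t$, put $\psi_u=\mathbb E[\psi\mid z_u,\mathcal Y_t]$ and $D_u=\mathbb E\,\mathrm{Var}(\psi_u\mid\mathcal Y_t)$.

The sequence $D_u$ is non-decreasing and at most $1$. Given $(z_u,\mathcal Y_t)$, the variables $J$ and $\psi$ are independent. So $\mathrm{Cov}(J,\psi\mid\mathcal Y_t)=\mathrm{Cov}(J,\psi_u\mid\mathcal Y_t)$, which gives $D_u\ge(\beta_0/m)^2$.

Let $t-n<u<t-\ell$ and $H=\mathbb E[\psi\mid\xi_{u+1:u+\ell},\mathcal Y_t]$. By (A.4), $|H-\psi_{u+\ell}|\le C\rho^\ell$. Take moments given $\mathcal Y_t$. Both $\psi_u$ and $H$ have variance at most $\mathrm{Var}(\psi_{u+\ell})$. Applying (A.3) to $\psi_u$ and $H$ gives
$$
\mathrm{Var}(\psi_u)=\mathrm{Cov}(\psi_u,\psi_{u+\ell})\le\mathrm{Var}(\mathbb E[\psi\mid k_u])+(1-e^{-\Lambda})\mathrm{Var}(\psi_{u+\ell})+C\rho^\ell .
$$
The first term on the right is at most $\sum_j|c_{u,j}|$. Taking expectations,
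$$
\sum_j\mathbb E|c_{u,j}|\ge e^{-\Lambda}(\beta_0/m)^2-(D_{u+\ell}-D_u)-C\rho^\ell .
$$
Fix a constant $\ell$ that makes the last term at most half the first, and sum over $u$. The increments of $D$ add up to at most $\ell$. By Cauchy–Schwarz, there is a constant $n_1$ such that
$$
\sum_{u=t-n+1}^t\sum_j\mathbb Ec_{u,j}^2\ge cn\qquad\text{if }n\ge n_1.\tag{C.3}
$$

### C.4. Completion of the lower bound

Let $n=\min(N,\lfloor\tau/(2C)\rfloor)$, where $C$ is the constant in the first assertion of Lemma A.3. Take $n=N$ if $\tau=\infty$.

Suppose first that $n\ge n_1$. Then $\beta(n)>\beta_0$ by Lemma A.3. Combining (C.3) with Lemma C.1, for a small constant $\alpha$, gives
$$
\mathcal R_N(F)\ge cn/N\ge c\min(1,\tau/N).
$$

If $n<n_1$, then $\min(1,\tau/N)\le C/N$, so it suffices to prove $\mathcal R_N(F)\ge c/N$. Take $t=s+1$ and $\psi=\omega_t$. Give all the $\theta_{t,j}$ a common value $\vartheta$, uniform on $\{\pm\alpha/\sqrt N\}$. Then
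$$
\pi_t^\theta(\psi)=\frac{\vartheta+o_t/2}{1+\vartheta o_t/2},
$$
whose derivative in $\vartheta$ is at least $1/3$. The filter learns about $\vartheta$ through at most $mN+1$ signs. By (C.1), for a small constant $\alpha$, the expected posterior variance of the sign of $\vartheta$ is at least $1/2$. The risk is therefore at least $\alpha^2/(18N)$. ∎

## Appendix D. Proof of Theorem 3

There is no variable $x_t$, and the chain starts in regime 1. From regime 1 it moves to regime 2 with probability $\varepsilon$ and otherwise stays. Regime 2 always leads to regime 3, which is absorbing.

The observations lie in $\{1,2,3\}$. Set $G(2\mid1)=G(3\mid1)=\varepsilon^{3/4}$, and set the other off-diagonal entries equal to $\varepsilon^2$. For small $\varepsilon$, condition (1) holds with $\gamma=1/2$, so $\tau\le C$ by Corollary 1.

Let $T=\lfloor1/\varepsilon\rfloor$, and let $\sigma$ be the time at which the chain visits regime 2. Let $\Omega$ be the event that all of the following hold:

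- $1<\sigma<T$, and $y_t=k_t$ for $\sigma-1\le t\le T$;
- no two consecutive observations before $\sigma$ both differ from $1$;
- at most $\varepsilon^{-1/3}$ observations up to time $T$ equal $2$.

Union bounds and Markov's inequality give $\mathbb P(\Omega)\to1-e^{-1}$ as $\varepsilon\to0$. Fix $N\ge2$ and a realisation in $\Omega$. The implied constants below depend only on $N$.

**The bootstrap filter.** Suppose that all ancestors at step $t$ are in regime 1. Some particle switches with probability $O(\varepsilon)$, and all of them switch with probability $\varepsilon^{3N}$. If $y_t\ne2$ and some particle stays, the switched particles have total weight $O(\varepsilon^{5/4})$.

The next step therefore draws an ancestor outside regime 1 with probability $O(\varepsilon)$ if $y_t=2$, and $O(\varepsilon^{9/4})$ otherwise. The sum over $t\le T$ is $O(\varepsilon^{2/3})$. With probability tending to one, no particle reaches regime 3.

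**The RSPF.** Call a step *clean* if all its ancestors are in regime 1. Call it *safe* if at least one ancestor assigned to regime 1 is in regime 1. Let $W_t$ be the normalised weight outside regime 1 after step $t$. The weight formula gives:

- $W_t=O(\varepsilon^2)$ if the step is safe and $y_t=1$;
- $W_t=O(\varepsilon^2)$ if it is clean and $y_t=3$;
- $W_t=O(\varepsilon^{1/4})$ if it is clean and $y_t=2$.

The next step fails to be clean with probability $O(W_t)$, and fails to be safe with probability $W_t^N$.

Require every step to be clean, except those that follow a time $t<\sigma$ with $y_t=2$. Those steps have observation $1$ on $\Omega$, and we require them only to be safe. Summing over the first violation, the probability of any violation is at most
$$
O(T\varepsilon^2)+O(\varepsilon^{N/4-1/3})+O(\varepsilon^{1/4})\to0,
$$
where the last term accounts for step $\sigma+1$. If there is no violation, step $T$ is clean, so regime 3 has weight zero.

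**The exact filter.** Conditional expectation minimises squared error, so
$$
\mathbb E|\pi_T(3)-1\{k_T=3\}|^2\le\mathbb P(y_T\ne k_T)\to0 .
$$
On $\Omega$ we have $k_T=3$, while either algorithm estimates $\pi_T(3)$ by zero with probability tending to one. The mean squared error of either algorithm therefore has limit inferior at least $1-e^{-1}$. ∎

## Appendix E. Proofs of the corollaries

*Proof of Corollary 1.* Apply (1) to the two conditional laws of $\xi_u$ given $\mathcal Y_{u-1}$. By (A.1),
$$
d_{u-1}(k_u)\le\kappa_0+\gamma^{-1}d_{u-1}(y_u)=\kappa_0+\gamma^{-1}\mathbb E|\bar J_u-\bar J_{u-1}|.
$$
The martingale $\bar J$ satisfies $\sum_u\mathbb E(\bar J_u-\bar J_{u-1})^2\le1$. By (A.5) and Cauchy–Schwarz, $b(2n)\le C(\kappa_0+\gamma^{-1}n^{-1/2})$.

Take $\kappa_0$ small and $n=\lceil C'\gamma^{-2}\rceil$ with $C'$ large. Then $\beta(2n+1)\le\beta_0$ by Lemma A.2, and Lemma A.3 gives $\tau\le C\gamma^{-2}$. ∎

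*Proof of Corollary 2.* (1) By Assumption 1, each regime on its own satisfies Doeblin's condition, so its stationary observation process is ergodic. Since these laws are distinct, the ergodic theorem gives a test that identifies the regime from $n$ consecutive observations, with error probability tending to zero. Starting from an arbitrary state multiplies the error probability by at most $e^L$.

Choose $n$ so that this worst-case error is at most $\beta_0/8$, and put $\varepsilon_0=\beta_0/(8n)$. For $t\ge s+n$, apply the test to $y_{t-n+1:t}$ and call its output $\hat k$. A switch occurs in this window with probability at most $n\varepsilon$, so $\mathbb P(\hat k\ne k_t)\le\beta_0/4$.

Subtracting the $\mathcal Y_t$-measurable indicator $1\{\hat k=k\}$ inside the covariance in (A.2) gives $d_t(k_t)\le4\,\mathbb P(\hat k\ne k_t)\le\beta_0$. So $\tau\le Cn$ by Lemma A.3.

(2) Let $\mu$ and $\nu$ start the two regimes in their stationary states, and let $t=s+n$. Couple each with its version that never switches. This gives $\mathbb E|\bar J_t|\le2n\varepsilon$ and $\mathbb E|\mathbb E[J\mid k_t,\mathcal Y_t]|\ge1-2n\varepsilon$. Hence $\beta(n)\ge1-4n\varepsilon$, and
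$$
\tau\ge\sum_{n\ge0}(1-4n\varepsilon)_+\ge\frac1{8\varepsilon}.\qquad∎
$$

*Proof of Corollary 3.* Corollary 1 gives $\tau\le C\gamma^{-2}$. Taking $J$ to identify the regime, (C.1) gives $\beta(n)\ge1-C\gamma\sqrt n$ for $n\le\gamma^{-2}$. So $\tau\ge c\gamma^{-2}$.

Let $S=y_1+\dots+y_t$. Relative to the uniform law, the observations have density $(1-\gamma^2)^{t/2}\cosh(S\operatorname{artanh}\gamma)$. On $A$, the second factor lies in $[1,2]$. Under the uniform law, $A$ has probability at least $c/(\gamma\sqrt t)$. These facts give $\log(e/\mathbb P(A))\asymp\gamma^2t$.

On $A$, the posterior odds of the two regimes lie in $[1/9,9]$. Since the regime never changes, $|c_{u,j}|\ge9/100$ for all $u,j$. Apply Lemma C.1 with $n=\min(N,t)$ and a small constant $\alpha$. The conditional risk is at least $c\min(1,t/N)$, and $t\asymp\tau\log(e/\mathbb P(A))$. ∎

## References

[1] S. McGinnity, G. W. Irwin, Multiple model bootstrap filter for maneuvering target tracking, IEEE Trans. Aerosp. Electron. Syst. 36 (2000).

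[2] Y. Boers, J. N. Driessen, Interacting multiple model particle filter, IEE Proc. Radar Sonar Navig. 150 (2003).

[3] Y. El-Laham, L. Yang, P. M. Djurić, M. F. Bugallo, Particle filtering under general regime switching, arXiv:2009.04551.

[4] H. A. P. Blom, E. A. Bloem, Exact Bayesian and particle filtering of stochastic hybrid systems, IEEE Trans. Aerosp. Electron. Syst. 43 (2007).

[5] J.-J. Brady, Y. Luo, W. Wang, V. Elvira, Y. Li, Differentiable interacting multiple model particle filtering, Signal Processing 238 (2026) 110166.

[6] J. Krystul, F. Le Gland, P. Lezaud, Sampling per mode for rare event simulation in switching diffusions, Stochastic Process. Appl. 122 (2012).

[7] P. Del Moral, A. Guionnet, On the stability of interacting processes with applications to filtering and genetic algorithms, Ann. Inst. H. Poincaré Probab. Statist. 37 (2001).

[8] F. Le Gland, N. Oudjane, Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters, Ann. Appl. Probab. 14 (2004).

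[9] N. Whiteley, Stability properties of some particle filters, Ann. Appl. Probab. 23 (2013).

[10] R. Douc, E. Moulines, J. Olsson, Long-term stability of sequential Monte Carlo methods under verifiable conditions, Ann. Appl. Probab. 24 (2014).

[11] P. Del Moral, M. Gerber, A perturbation theory for Feynman–Kac models and their particle interpretations, arXiv:2610.21587.

[12] R. van Handel, Uniform time average consistency of Monte Carlo particle filters, Stochastic Process. Appl. 119 (2009).

[13] P. Chigansky, Stability of the nonlinear filter for slowly switching Markov chains, Stochastic Process. Appl. 116 (2006).

[14] R. van Handel, Observability and nonlinear filtering, Probab. Theory Related Fields 145 (2009).

[15] N. Golowich, A. Moitra, D. Rohatgi, Planning in observable POMDPs in quasipolynomial time, arXiv:2201.04735.

[16] R. Atar, O. Zeitouni, Lyapunov exponents for finite state nonlinear filtering, SIAM J. Control Optim. 35 (1997).

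[17] T. Benoist, M. Fraas, Y. Pautrat, C. Pellegrini, Invariant measure for quantum trajectories, Probab. Theory Related Fields 174 (2019).

[18] F. Cérou, P. Del Moral, A. Guyader, A nonasymptotic theorem for unnormalized Feynman–Kac particle models, Ann. Inst. H. Poincaré Probab. Statist. 47 (2011).

[19] P. Assouad, Deux remarques sur l'estimation, C. R. Acad. Sci. Paris Sér. I Math. 296 (1983).
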